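# Rigidity of the phase-equivariant Wasserstein distance between signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristinelli, Pai, Brune and Iglesias lift a complex signal to a probability measure on the reduced Heisenberg group, and show that the resulting Wasserstein distance is invariant under the Schrödinger action. We determine all the symmetries of this distance. Every surjective isometry between two such spaces of signals is a Schrödinger operator composed with a fractional Fourier transform and possibly with complex conjugation, where the last two must carry one window to a multiple of the other. No linearity is assumed. The result holds for every exponent $1\le p<\infty$, for the Carnot-Carathéodory and Korányi distances, and for every window for which the space is nonempty. In particular, the metric space determines its window up to these transformations, and for an open dense set of windows its isometry group is exactly the reduced Heisenberg group.

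## 1 Introduction

A window $\psi\in L^2(\mathbb R)$ resolves a signal $f\in L^2(\mathbb R)$ in time and frequency through the short-time Fourier transform, which in symmetric normalization reads
$$V_\psi f(t,\omega)=\int_{\mathbb R}f(\tau)\,\overline{\psi(\tau-t)}\,e^{-i\omega(\tau-t/2)}\,d\tau .$$
Cristinelli, Pai, Brune and Iglesias [5] encode this function in a probability measure $\mu_f^\psi$ on the reduced Heisenberg group $\mathring{\mathbb H}$. The normalized modulus gives the planar marginal, and the argument gives the central coordinate. Their main theorem [5, Theorem 4.5] converts the Schrödinger action $U_h$ into left and right translations:
$$\mu^\psi_{U_hf}=(L_h)_\#\mu^\psi_f,\qquad \mu_f^\psi=(R_h)_\#\mu_f^{U_h\psi}.\tag{1.1}$$
Consequently $\mathring{\mathbb H}$ acts by isometries on the space $X_\psi$ of signals modulo positive factors, with the metric
$$D_\psi(f,g)=W_p(\mu_f^\psi,\mu_g^\psi).$$
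This metric is defined in [5, Corollary 4.11] for the lift without amplitude cutoff, which is also our setting. Identity (1.1) does not say whether there are other symmetries, or whether different windows give different geometries. We answer both questions.

The closest earlier results concern isometries of full Wasserstein spaces. Kloeckner [11] classified them for $W_2$ over Euclidean spaces, where one may rotate every measure about its own mean. Gehér, Titkos and Virosztek [7] showed that for $p\ne2$ only push-forwards occur. Balogh, Titkos and Virosztek [1, 2] proved rigidity over the Heisenberg group with the Korányi distance, and more recent work treats Riemannian manifolds [12] and more general base spaces [16]. Wigner-type theorems are also known for quantum Wasserstein distances in finite dimension [4].

These results do not apply directly to $X_\psi$. The set of lifts contains no finitely supported measure and is not convex, and there is no evident way to extend an isometry from it to the ambient space. Our approach is to compare a signal with very distant ones. At large scales $X_\psi$ looks like the Wasserstein space of the plane, where [7, 11] are available. We then recover the amplitude, the window and the phase from successively finer information about the distance.

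Three of our tools are adapted from elsewhere. The passage to large scales is the dyadic argument of Hyers and Ulam [10], in the uniformly convex form due to Bourgin [3]. The use of ambiguity functions is standard in phase retrieval [9]. The proof of Lemma 4.6 follows the method of the equimeasurability theorem of Plotkin [13] and Rudin [14].

**Contributions:**

1. *A converse to equivariance.* For $O\in\mathrm O(2)$, let $\mathcal F_O$ be the associated fractional Fourier transform, composed with complex conjugation if $\det O=-1$. A map $T\colon X_\psi\to X_{\psi'}$ is a surjective isometry if and only if
$$T[f]=[U_h\mathcal F_Of]\quad\text{and}\quad\psi'\in\mathbb C\,\mathcal F_O\psi$$
for some $h\in\mathring{\mathbb H}$ and $O\in\mathrm O(2)$ (Theorem 5.1).
2. *The full symmetry group.* The isometry group of $X_\psi$ is $\mathring{\mathbb H}\rtimes\mathrm O(2)$ for Hermite windows, and a finite extension of $\mathring{\mathbb H}$ for all other windows. On an open dense set of windows, the symmetries found in [5] are the only ones (Corollary 5.7).
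3. *The distance determines the window.* The isometry class of $X_\psi$ is a complete invariant of $\psi$ modulo scalars and the operators $\mathcal F_O$. Moreover, the right translation in (1.1) preserves the distances between lifts only when $h$ is central (Proposition 5.6). Both statements fail if the phase is discarded (Remark 5.8).

Section 2 fixes the geometry and its action on signals. Section 3 studies optimal transport between distant measures, and Section 4 establishes the properties of the set of lifts that we need. The classification is proved in Section 5. Appendix A contains a uniqueness lemma for homogeneous kernels.

## 2 The Heisenberg group

Throughout, $p\in[1,\infty)$ is fixed and $m_p(z)=(1+|z|)^p$. The letter $C$ denotes constants that may change from line to line.

### 2.1 The reduced group and its distances

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $|\sigma|\in[0,\pi]$ for the distance from $\sigma\in\mathbb T$ to $0$. We use the symmetric model $\mathring{\mathbb H}=\mathbb R^2\times\mathbb T$, with identity $e$ and product
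$$(z,\sigma)(z',\sigma')=\bigl(z+z',\sigma+\sigma'+\tfrac12[z,z']\bigr),\qquad[(t,\omega),(t',\omega')]=\omega t'-t\omega'.$$
We identify $z\in\mathbb R^2$ with $(z,0)$, and regard functions of $z$ as functions on $\mathring{\mathbb H}$. Conjugation is given by
$$k\,(z,\sigma)\,k^{-1}=(z,\sigma+[k,z]),\qquad k\in\mathbb R^2.\tag{2.1}$$
The coordinates of [5], with metric scale $\lambda$, are reduced to ours by the isometry $(t,\omega,\phi)\mapsto(t/\lambda,\lambda\omega,\phi-t\omega/2)$ of [5, Proposition A.6] and the dilation $f\mapsto\lambda^{1/2}f(\lambda\,\cdot)$. We may therefore take $\lambda=1$.

Let $d(x,x')=N(x^{-1}x')$ be the Carnot-Carathéodory or the Korányi distance on $\mathring{\mathbb H}$. In both cases (see [5, Appendix A]) $N$ is continuous and
$$N(z,0)=|z|,\qquad N(z,\sigma)\ge(|z|^4+16|\sigma|^2)^{1/4},\qquad N(0,\sigma)=c\,|\sigma|^{1/2},\tag{2.2}$$
with $c=2\sqrt\pi$ and $c=2$, respectively. For $O\in\mathrm O(2)$, the automorphism $A_O(z,\sigma)=(Oz,\sigma\det O)$ is an isometry of $d$.

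For $k\in\mathbb R^2$ we also consider the left-invariant distance
$$d_k(x,x')=d(xk^{-1},x'k^{-1})=N_k(x^{-1}x'),\qquad N_k(z,\sigma)=N(z,\sigma+[k,z]).$$

**Lemma 2.1.** *Let $\beta(z)=2\pi\min\{1,1/|z|\}$. Then*
$$|N(z,\sigma)-N(z,\sigma')|\le\min\Bigl\{2\sqrt{\pi|\sigma-\sigma'|},\ \frac{2|\sigma-\sigma'|}{|z|}\Bigr\},\tag{2.3}$$
$$|z|\le N(z,\sigma)\le|z|+\beta(z),\qquad N(z,\sigma)^2\le|z|^2+C.\tag{2.4}$$
*The same estimates hold for $N_k$.*

*Proof.* The first bound in (2.3) follows from the triangle inequality and (2.2). For the second, choose $y$ with $|y|=|\sigma-\sigma'|/|z|$ and $[y,z]=\sigma'-\sigma$. Then $(z,\sigma')=y(z,\sigma)y^{-1}$, so the two values of $N$ differ by at most $2|y|$. Taking $\sigma'=0$ and using (2.2) gives (2.4). All these estimates are unchanged by a shift of the central variable. ∎

### 2.2 Action on signals

The Schrödinger representation is
$$U_{(t,\omega,\sigma)}f(\tau)=e^{i\sigma}e^{i\omega(\tau-t/2)}f(\tau-t),$$
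and $V_\psi f(z)=\langle f,U_z\psi\rangle$ belongs to $C_0(\mathbb R^2)$.

Let $H_0(\tau)=\pi^{-1/4}e^{-\tau^2/2},H_1,\dots$ be the orthonormal Hermite functions. If $O$ is the rotation by the angle $\alpha$, let $\mathcal F_O$ be the unitary operator $H_n\mapsto e^{in\alpha}H_n$. If $O(t,\omega)=(t,-\omega)$, let $\mathcal F_Of=\bar f$. These rules define an action of $\mathrm O(2)$ by unitary and antiunitary operators, and (see [6, Chapter 4])
$$\mathcal F_OU_x=U_{A_Ox}\mathcal F_O.\tag{2.5}$$

Signals and windows will be nonzero elements of the modulation space
$$\mathcal M=\{f\in L^2:\ \|m_pV_{H_0}f\|_1<\infty\},$$
which is invariant under $U_x$ and $\mathcal F_O$. We use the following facts from [8, Chapters 11 and 12]. For nonzero $f,\psi\in L^2$, one has $m_pV_\psi f\in L^1$ if and only if $f,\psi\in\mathcal M$. For each window $\psi$, the expression $\|m_pV_\psi f\|_1$ is an equivalent norm on $\mathcal M$. The Schwartz class embeds continuously and densely in $\mathcal M$, so finite Hermite sums are dense.

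The ambiguity function $\mathcal A_f(y)=\langle U_yf,f\rangle$ determines $f$ up to a unimodular factor. By (2.1), it satisfies $\mathcal A_{U_kf}(y)=e^{i[y,k]}\mathcal A_f(y)$. The next lemma collects further facts of a classical kind; see [9] for background.

**Lemma 2.2.** *Let $f,g,\psi,\psi'\in L^2$.*

*(i) If $|V_{\psi'}g|=|V_\psi f|$, then $\mathcal A_g\overline{\mathcal A_{\psi'}}=\mathcal A_f\overline{\mathcal A_\psi}$.*

*(ii) If $|\mathcal A_g|=|\mathcal A_{H_0}|$ near $0$, then $g=U_xH_0$ for some $x\in\mathring{\mathbb H}$.*

*(iii) If $f$ is a finite Hermite sum and $\mathcal A_g=\mathcal A_{U_kf}$ near $0$, then $g=e^{i\theta}U_kf$ for some $\theta$.*

*Proof.* (i) By (2.1), $V_{U_y\psi}U_yf(z)=e^{i[y,z]}V_\psi f(z)$. Moyal's identity then gives
$$\int|V_\psi f(z)|^2e^{i[y,z]}dz=2\pi\mathcal A_f(y)\overline{\mathcal A_\psi(y)}.$$

(ii) We have $\|g\|_2=1$, and $\mathcal A_g(0,\cdot)$ is the characteristic function of the density $|g|^2$. Its squared modulus is the characteristic function of the difference of two independent samples, and equals $e^{-\omega^2/2}$ near $0$. Hence $|g|^2$ has variance $1/2$. The same holds for $|\hat g|^2$, where $\hat g$ is the unitary Fourier transform. The equality case of Heisenberg's inequality gives the claim.

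(iii) Normalize $\|f\|_2=1$. On each line through $0$, both ambiguity functions are characteristic functions of probability measures, and the second extends to an entire function. The two measures thus have the same moments, and these moments determine the measure. So $\mathcal A_g=\mathcal A_{U_kf}$ everywhere. ∎

## 3 Optimal transport at large distances

### 3.1 Definitions and known results

We write $W$ for the $p$-Wasserstein distance on both $\mathcal P_p(\mathbb R^2)$ and $\mathcal P_p(\mathring{\mathbb H})$. These spaces are complete, and convergence in them is equivalent to weak convergence together with uniform integrability of $m_p$. For these facts, the gluing lemma and lower semicontinuity of the cost, see [15].

For a measure $\rho$ on $\mathbb R^2$, let $\bar z(\rho)=\int z\,d\rho$, and let $\Delta_r\rho$ be its image under $z\mapsto rz$. For a unit vector $v$, let $q_\rho(v,\cdot)$ be the quantile function of the image of $\rho$ under $z\mapsto v\cdot z$. For probability measures,
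$$\|q_\rho(v,\cdot)-q_{\rho'}(v',\cdot)\|_{L^1(0,1)}\le W(\rho,\rho')+|v-v'|\int|z|\,d\rho.\tag{3.1}$$

**Theorem 3.1** ([11, Theorem 1.2] for $p=2$; [7, Main Result (a)] for $p\ne2$). *Every surjective isometry of $\mathcal P_p(\mathbb R^2)$ that fixes $\delta_0$ has the form*
$$\operatorname{law}(Y)\longmapsto\operatorname{law}\bigl(O(Y+B\,\mathbb EY)\bigr),\qquad O,\ I+B\in\mathrm O(2),\qquad B=0\ \text{ if }p\ne2.\tag{3.2}$$

### 3.2 Distant measures

We first compute a Busemann-type limit.

**Lemma 3.2.** *Let $r_n\to\infty$ and $\Delta_{1/r_n}\nu_n\to\nu$ in $\mathcal P_p(\mathbb R^2)$, where $\nu(\{0\})=0$ and $W(\nu,\delta_0)=1$. Then, for every $\rho\in\mathcal P_p(\mathbb R^2)$,*
$$W(\delta_0,\nu_n)-W(\rho,\nu_n)\longrightarrow\mathcal C(\rho,\nu):=\sup_{Z\sim\rho,\ Y\sim\nu}\mathbb E\bigl[|Y|^{p-2}Y\cdot Z\bigr].$$

*Proof.* Let $(Z_n,Y_n)$ be couplings of $\rho$ and $\Delta_{1/r_n}\nu_n$ that converge in law to $(Z,Y)$. The functions $r(|y|^p-|y-z/r|^p)$ converge to $p|y|^{p-2}y\cdot z$ locally uniformly on $\{y\neq0\}$. For $r\ge1$ they are bounded in modulus by $p(|y|+|z|)^p$. Uniform integrability, the convergence $\|Y_n\|_p\to1$ and the mean value theorem give
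$$r_n\bigl(\|Y_n\|_p-\|Y_n-Z_n/r_n\|_p\bigr)\to\mathbb E\bigl[|Y|^{p-2}Y\cdot Z\bigr].$$
Convergent subsequences of optimal couplings yield the upper bound. By gluing, every coupling of $\rho$ and $\nu$ occurs as a limit $(Z,Y)$, which yields the lower bound. ∎

We apply this to $\nu_{v,a}=a\delta_v+(1-a)\delta_{-v}$, where $|v|=1$ and $0<a\le1$. If $\nu$ is any translate of $\nu_{v,a}$, monotone rearrangement gives
$$\sup_{Z\sim\rho,\ Y\sim\nu}\mathbb E[Y\cdot Z]=\bar z(\rho)\cdot\bar z(\nu)+2\int_{1-a}^1\bigl(q_\rho(v,s)-v\cdot\bar z(\rho)\bigr)ds.\tag{3.3}$$
In particular,
$$\mathcal C(\rho,\nu_{v,1/2})=\min_{c\in\mathbb R}\int|v\cdot z-c|\,d\rho.\tag{3.4}$$

**Lemma 3.3.** *Let $\mu_0,\mu_1,\nu_0,\nu_1\in\mathcal P_p(\mathring{\mathbb H})$, $0<a<1$ and $w\in\mathbb R^2\setminus\{0\}$. As $r\to\infty$,*
$$W\bigl((1-a)\mu_0+a(L_{rw})_\#\mu_1,\ (1-a)\nu_0+a(L_{rw})_\#\nu_1\bigr)^p\to(1-a)W(\mu_0,\nu_0)^p+aW(\mu_1,\nu_1)^p.$$

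*Proof.* Coupling the components separately gives the upper bound. Split an optimal plan into four parts $\Pi_{ij}$, according to the components of its marginals. Since the cost is bounded, tightness of the $\mu_i$ and $\nu_j$ forces the masses of $\Pi_{01}$ and $\Pi_{10}$ to tend to zero. Along a subsequence, $\Pi_{00}$ then converges weakly to a plan between $(1-a)\mu_0$ and $(1-a)\nu_0$. After translation back by $L_{rw}^{-1}$, the part $\Pi_{11}$ likewise converges to a plan between $a\mu_1$ and $a\nu_1$. Lower semicontinuity concludes the proof. ∎

### 3.3 Rough isometries

A self-map $S$ of $\mathcal P_p(\mathbb R^2)$ is a *rough isometry* if, for some $C$, it changes all distances by at most $C$ and every measure lies within distance $C$ of its image.

**Proposition 3.4.** *If $S$ is a rough isometry, then $S_\infty\nu=\lim_n\Delta_{2^{-n}}S\Delta_{2^n}\nu$ exists for every $\nu$, and $S_\infty$ has the form (3.2).*

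*Proof.* Write $\nu_n=\Delta_{2^{-n}}S\Delta_{2^n}\nu$ and $\ell=W(\nu,\delta_0)$.

*The case $p>1$.* An optimal coupling $(Y,Y')$ of $\nu_n$ and $\Delta_2\nu_{n+1}$ satisfies
$$\|Y\|_p,\ \|Y'-Y\|_p\le\ell+C2^{-n},\qquad\|Y'/2\|_p\ge\ell-C2^{-n}.$$
Identify $\mathbb R^2$ with $\mathbb C$ and set $s=\max\{p,p/(p-1)\}$. Clarkson's inequalities, applied to $Y$ and $Y'-Y$, give
$$W(\nu_n,\nu_{n+1})^s\le\|Y-Y'/2\|_p^s\le(\ell+C2^{-n})^s-(\ell-C2^{-n})_+^s=O(2^{-n}).$$
So $S_\infty$ exists. It preserves distances and fixes $\delta_0$. Choose a rough isometry $S'$ with $W(SS'\nu,\nu)\le C$ for all $\nu$. Rescaling gives $S_\infty S'_\infty=\mathrm{id}$, so $S_\infty$ is onto and Theorem 3.1 applies.

*The case $p=1$.* For all $\eta$ and $y$ we have $2W(\eta,\delta_0)\le W(\eta,\delta_y)+W(\eta,\delta_{-y})$. Since $S$ is a rough isometry,
$$2W(\eta,\delta_0)\le W(\eta,S\delta_y)+W(\eta,S\delta_{-y})+C\qquad\text{for all }\eta,\ y.$$
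Take $\eta=\Delta_r\nu_{v,1/2}$ and let $r\to\infty$. Lemma 3.2 gives
$$\mathcal C(S\delta_y,\nu_{v,1/2})+\mathcal C(S\delta_{-y},\nu_{v,1/2})\le C.$$
By (3.4) for the two coordinate directions, $W(S\delta_y,\delta_{j(y)})\le C$ for some point $j(y)$. The map $j$ changes distances in the plane by a bounded amount. The dyadic argument above, with the parallelogram law in place of Clarkson's inequalities, shows that $Oy=\lim2^{-n}j(2^ny)$ exists. The limit preserves distances and fixes $0$, so $O\in\mathrm O(2)$.

We finish with the distances to Dirac masses, as in [7]. For each $y$ we have $W(\nu_n,\delta_y)\to W(O_\#\nu,\delta_y)$. In particular $(\nu_n)$ is tight, and any weak limit point $\nu'$ has finite first moment. Since $z\mapsto|z-y|-|z|$ is bounded and continuous, $\int|z-y|\,d(\nu'-O_\#\nu)(z)$ does not depend on $y$. Lemma A.1 with $n=0$ gives $\nu'=O_\#\nu$. The first moments also converge, by the case $y=0$. Hence $\nu_n\to O_\#\nu$ in $W$. ∎

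## 4 The space of lifted signals

### 4.1 The lift and its equivariance

**Definition 4.1** ([5]). For $f,\psi\in\mathcal M\setminus\{0\}$, let
$$\rho_f^\psi=\frac{|V_\psi f|\,dz}{\|V_\psi f\|_1},\qquad\mu_f^\psi=\bigl(z\mapsto(z,\arg V_\psi f(z))\bigr)_\#\rho_f^\psi.$$
The space $X_\psi$ is the set of rays $[f]=(0,\infty)f$ in $\mathcal M\setminus\{0\}$, with the metric $D_\psi(f,g)=W(\mu_f^\psi,\mu_g^\psi)$.

This is a metric because $\mu_f^\psi$ determines $V_\psi f/\|V_\psi f\|_1$. When the window is $\psi$ we write $V,\rho_f,\mu_f,D$, and we set $\bar z_f=\bar z(\rho_f)$.

**Proposition 4.2.** *For $h\in\mathring{\mathbb H}$ and $O\in\mathrm O(2)$,*
$$\mu^{\mathcal F_O\psi}_{U_h\mathcal F_Of}=(L_hA_O)_\#\mu_f^\psi.$$
*Moreover $D_{c\psi}=D_\psi$ for $c\in\mathbb C\setminus\{0\}$.*

*Proof.* The measure $\mu_f^\psi$ is carried by the graph $\{x:\langle f,U_x\psi\rangle>0\}$. By (2.5), $\langle U_h\mathcal F_Of,U_{hA_Ox}\mathcal F_O\psi\rangle$ equals $\langle f,U_x\psi\rangle$ or its conjugate. So $L_hA_O$ maps one graph onto the other and preserves the amplitude. Its planar part preserves area, which proves the first claim. Finally, $\mu_f^{c\psi}=\mu^\psi_{\bar cf}$ is the image of $\mu_f^\psi$ under a central translation independent of $f$. ∎

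**Lemma 4.3.** *The map $f\mapsto\mu_f$ is continuous from $\mathcal M\setminus\{0\}$ to $\mathcal P_p(\mathring{\mathbb H})$. If $(Z,Z')$ is an optimal coupling of $\rho_f$ and $\rho_g$, then*
$$0\le D(f,g)-W(\rho_f,\rho_g)\le\|\beta(Z-Z')\|_p\le2\pi.\tag{4.1}$$

*Proof.* Let $\Xi$ be continuous with $|\Xi|\le Cm_p$. The functional $F\mapsto\int|F(z)|\,\Xi(z,\arg F(z))\,dz$ is continuous on $L^1(m_p\,dz)$, by dominated convergence along subsequences. This proves the first claim. Couplings of the lifts project to the plane, and planar couplings lift to the graphs. So (4.1) follows from (2.4). ∎

### 4.2 Coarse density of the amplitudes

**Proposition 4.4.** *There is a constant $C$, depending only on $\psi$ and $p$, such that every $\nu\in\mathcal P_p(\mathbb R^2)$ satisfies $W(\rho_f,\nu)\le C$ for some signal $f$.*

*Proof.* Choose $\varphi\in\mathcal M$ such that $\Phi=|V\varphi|$ has integral $1$. Choose $\ell$ such that $\int_Q\Phi\ge3/4$, where $Q=[-\ell/2,\ell/2)^2$. Every $\nu$ is within distance $\ell$ of a finitely supported measure on $\ell\mathbb Z^2$. We may thus assume that $\nu$ is supported on distinct lattice points $y_1,\dots,y_J$.

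Put $\Phi_j=\Phi(\cdot-y_j)$. For a probability vector $a$, let $f_a=\sum_ja_jU_{y_j}\varphi$. Then $|Vf_a|\le\sum_ja_j\Phi_j$, and
$$\|Vf_a\|_1\ge\sum_j\int_{y_j+Q}\Bigl(a_j\Phi_j-\sum_{i\ne j}a_i\Phi_i\Bigr)\ge\frac12.$$
Decompose the density of $\rho_{f_a}$ as the sum of the functions
$$\rho_{a,j}=\frac{a_j\Phi_j}{\sum_ia_i\Phi_i}\,\frac{|Vf_a|}{\|Vf_a\|_1}\le2a_j\Phi_j,$$
with the convention $0/0=0$, and let $b_j(a)=\int\rho_{a,j}$. By dominated convergence, $b$ is a continuous self-map of the simplex. It maps each face into itself, so it is onto, by a standard consequence of Brouwer's theorem.

Choose $a$ with $\nu=\sum_jb_j(a)\delta_{y_j}$. Sending $\rho_{a,j}$ to $y_j$ for every $j$ costs at most $2\int|z|^p\Phi\,dz$ in total. ∎

### 4.3 Superpositions of distant signals

A sum of distant signals lifts approximately to a mixture. We will also need this at the level of $W^p$, where the quantities being compared tend to infinity.

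**Lemma 4.5.** *Let $w_0,\dots,w_J\in\mathbb R^2$ be distinct, and let $f_j\in\mathcal M$ satisfy $\|Vf_j\|_1=1$. For a probability vector $a$, put*
$$F_r=\sum_ja_jU_{rw_j}f_j,\qquad\nu_r=\sum_ja_j(L_{rw_j})_\#\mu_{f_j}.$$
*Fix $\mu\in\mathcal P_p(\mathring{\mathbb H})$. Then, as $r\to\infty$ and uniformly in $a$,*
$$W(\mu_{F_r},\nu_r)\to0,\qquad W(\mu,\mu_{F_r})^p-W(\mu,\nu_r)^p\to0.$$
*The same holds for the Wasserstein distance built from $d_k$.*

*Proof.* Choose $c>0$ such that the discs $\Omega_j$ with centre $rw_j$ and radius $cr$ are disjoint. Set
$$V_j=a_jV(U_{rw_j}f_j),\qquad V^\circ=\sum_j\mathbf 1_{\Omega_j}V_j,\qquad\eta_r=\sum_j\int_{|z|\ge cr}m_p|Vf_j|.$$
Then $\eta_r\to0$. For $r\ge1$,
$$\sum_j\int_{\Omega_j^c}m_p|V_j|\le C\eta_r,\qquad\sum_j\int_{\Omega_j^c}|V_j|\le Cr^{-p}\eta_r,\qquad\sum_j\int m_p|V_j|\le Cr^p.$$
Hence $\|VF_r\|_1=1+O(r^{-p}\eta_r)$, and $V^*=VF_r/\|VF_r\|_1$ satisfies $\int m_p|V^*-V^\circ|\le C\eta_r$.

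We build a coupling $(Y,Y')$ of $\mu_{F_r}$ and $\nu_r$ in two parts. The first joins $(z,\arg V^*(z))$ to $(z,\arg V^\circ(z))$ with density $\min\{|V^*|,|V^\circ|\}$. The second joins the remaining masses arbitrarily. Each of these remainders has $m_p$-integral $O(\eta_r)$.

On the first part let $\vartheta=|\arg V^*-\arg V^\circ|$ and $\chi=m_p(Y)\vartheta$. On the second part let $\chi=m_p(Y)+m_p(Y')$. The elementary inequality
$$\min\{|\zeta|,|\zeta'|\}\,|\arg\zeta-\arg\zeta'|\le\tfrac\pi2|\zeta-\zeta'|$$
gives $\mathbb E\chi\le C\eta_r$. Since $d(Y,Y')^p\le C(\chi+\chi^{1/2})$, the first limit follows.

For the second limit we claim that, for every $x\in\mathring{\mathbb H}$,
$$|d(x,Y)^p-d(x,Y')^p|\le C\chi+Cm_p(x)\min\{1,\chi^{1/2}\}.\tag{4.2}$$
On the second part this follows from (2.4), because $\chi\ge1$. On the first part we use (2.3). The left side is at most $C\vartheta^{1/2}$ if the planar distance from $x$ to $Y$ is at most $1$, and at most $C(m_p(x)+m_p(Y))\vartheta$ otherwise. This proves (4.2).

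Glue $(Y,Y')$ to an optimal coupling of $X\sim\mu$ with $Y$, or with $Y'$. For every $K>0$, (4.2) gives
$$|W(\mu,\mu_{F_r})^p-W(\mu,\nu_r)^p|\le C\eta_r+CK\eta_r^{1/2}+C\int_{\{m_p>K\}}m_p\,d\mu.$$
Let $r\to\infty$ and then $K\to\infty$. Only the estimates of Lemma 2.1 were used, so the proof also applies to $d_k$. ∎

### 4.4 Functions with the same integral against all lifts

**Lemma 4.6.** *Let $\Xi$ be continuous on $\mathring{\mathbb H}$ with $|\Xi|\le Cm_p$, and suppose that $\int\Xi\,d\mu_g$ does not depend on the signal $g$. Then*
$$\Xi_n(z):=\frac1{2\pi}\int_{\mathbb T}\Xi(z,\sigma)e^{-in\sigma}d\sigma=0\qquad\text{for all }z\in\mathbb R^2,\ |n|\ge2.$$

*Proof.* Let $K_n(\zeta)=|\zeta|e^{in\arg\zeta}$. Replace $g$ by $e^{i\alpha}g$ and take the $n$-th Fourier coefficient in $\alpha$. This gives
$$\int\Xi_n\,K_n(Vg)\,dz=0\qquad\text{for all }g\in\mathcal M.\tag{4.3}$$
Fix a signal $g_0$. On the open set $\Omega=\{Vg_0\ne0\}$, consider the finite complex measure $\kappa=\Xi_nK_n(Vg_0)\,dz$ and the functions $F_g=Vg/Vg_0\in L^1(|\kappa|)$.

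The function $K_n$ is multiplicative. So (4.3), applied to $\zeta g_0-g$, shows that $\int_\Omega K_n(\zeta-F_g)\,d\kappa$ does not depend on $\zeta\in\mathbb C$. By Lemma A.1, $(F_g)_\#\kappa=0$ for every $g$.

As $F_g$ is linear in $g$, the image of $\kappa$ under $(F_{H_0},\dots,F_{H_J})$ has vanishing Fourier transform for every $J$. Thus the image of $\kappa$ under the continuous map $(F_{H_j})_{j\ge0}\colon\Omega\to\mathbb C^{\mathbb N}$ is zero.

This map is injective. Indeed, equal values at $z$ and $z'$ make $U_z\psi$ and $U_{z'}\psi$ proportional. Then $|V_\psi\psi|=\|\psi\|_2^2$ on $\mathbb Z(z-z')$, which forces $z=z'$. It follows that $\kappa$ vanishes on all compact sets, so $\Xi_n=0$ on $\Omega$. As $g_0$ varies, the sets $\Omega$ cover the plane. ∎

## 5 Isometries of the space of signals

**Theorem 5.1.** *Let $1\le p<\infty$, let $d$ be the Carnot-Carathéodory or the Korányi distance, and let $\psi,\psi'\in\mathcal M\setminus\{0\}$. A map $T\colon X_\psi\to X_{\psi'}$ is a surjective isometry if and only if there are $h\in\mathring{\mathbb H}$ and $O\in\mathrm O(2)$ such that*
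$$\psi'\in\mathbb C\,\mathcal F_O\psi\qquad\text{and}\qquad T[f]=[U_h\mathcal F_Of]\quad\text{for all }f\in\mathcal M\setminus\{0\}.$$
*The pair $(h,O)$ is uniquely determined by $T$.*

Sufficiency follows from Proposition 4.2. To prove necessity, fix a surjective isometry $T$ and normalize $\|\psi\|_2=\|\psi'\|_2=1$. We write $\rho',\mu',D'$ for the objects associated with $\psi'$, and $Tf$ for any representative of $T[f]$.

### 5.1 Recovery of the amplitude

**Proposition 5.2.** *There are $O$ and $B$ as in (3.2), and $z_0\in\mathbb R^2$, with the following property. After $(T,\psi')$ is replaced by $(\mathcal F_O^{-1}T,\mathcal F_O^{-1}\psi')$, the measure $\rho'_{Tf}$ is the translate of $\rho_f$ by $B\bar z_f+z_0$, for every signal $f$.*

*Proof. Step 1: the quantile functions change by a fixed amount.* By Proposition 4.4, we can choose signals $f_\nu$ with $W(\rho_{f_\nu},\nu)\le C$. Set $S\nu=\rho'_{Tf_\nu}$. This is a rough isometry, by (4.1), the surjectivity of $T$, and Proposition 4.4 for $\psi'$. Proposition 3.4 provides $O$ and $B$. After the stated replacement, $S_\infty\nu$ is the translate of $\nu$ by $B\bar z(\nu)$.

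Fix a unit vector $v$ and let $\nu=\nu_{v,a}$. The measure $S_\infty\nu$ has no atom at $0$, except for at most two values $a<1$, which we exclude. Put $g_n=f_{\Delta_{2^n}\nu}$. Then
$$\Delta_{2^{-n}}\rho_{g_n}\to\nu,\qquad\Delta_{2^{-n}}\rho'_{Tg_n}\to S_\infty\nu.$$
In particular, all the mass of $\rho_{g_n}$ and $\rho'_{Tg_n}$ escapes to infinity, where $\beta$ tends to zero. Hence (4.1) gives, for each fixed $f$,
$$W(\rho_f,\rho_{g_n})-W(\rho'_{Tf},\rho'_{Tg_n})\to0.$$
By Lemma 3.2, $\mathcal C(\rho'_{Tf},S_\infty\nu)-\mathcal C(\rho_f,\nu)$ does not depend on $f$.

Since $p=2$ or $B=0$, we have $|y|^{p-2}y=y$ on the supports of $\nu$ and $S_\infty\nu$. Thus (3.3) computes both terms. Let $\tilde\rho_f$ be the translate of $\rho'_{Tf}$ with mean $\bar z_f$. We find that
$$(2a-1)\bigl(\bar z(\rho'_{Tf})\cdot(I+B)v-\bar z_f\cdot v\bigr)+2\int_{1-a}^1(q_{\tilde\rho_f}-q_{\rho_f})(v,s)\,ds$$
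does not depend on $f$. Taking $a=1$ gives $\bar z(\rho'_{Tf})=(I+B)\bar z_f+z_0$ for a fixed $z_0$. The other values of $a$ then give
$$q_{\tilde\rho_f}(v,\cdot)=q_{\rho_f}(v,\cdot)+\gamma(v,\cdot),\tag{5.1}$$
with $\gamma$ independent of $f$. The function $\gamma(v,\cdot)\in L^1(0,1)$ has integral zero, and depends continuously on $v$ by (3.1).

*Step 2: $\gamma=0$.* Fix a signal $f$, a unit vector $w$ and $b\in(0,1)$. Lemma 4.5 provides signals $F_r$ with
$$W\bigl(\rho_{F_r},\ b\rho_f+(1-b)\rho_f(\cdot-rw)\bigr)\to0.$$
Let $Z_r$ have law $\tilde\rho_{F_r}$, and let $q_r(v,\cdot)$ be the quantile function of $v\cdot Z_r$. Put $s_v=0$ if $v\cdot w>0$, and $s_v=1-b$ if $v\cdot w<0$. By (3.1) and (5.1),
$$q_r(v,s_v+s)\to q_{\rho_f}(v,s/b)+\gamma(v,s_v+s)\qquad\text{in measure for }s\in(0,b).\tag{5.2}$$
Outside $(s_v,s_v+b)$, the function $q_r(v,\cdot)-r\,v\cdot w$ converges in measure to a finite limit.

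It follows that $\operatorname{dist}(v\cdot Z_r,\{0,r\,v\cdot w\})$ is tight whenever $v\cdot w\ne0$. Apply this to three pairwise nonparallel such directions. At each outcome, two of them select the same alternative. Therefore $\operatorname{dist}(Z_r,\{0,rw\})$ is tight.

Along a subsequence, the restriction of $\tilde\rho_{F_r}$ to $\{|z|\le r/2\}$ thus converges weakly to a measure $\kappa$. For $v\cdot w\ne0$, the image of $\kappa$ under $z\mapsto v\cdot z$ is the vague limit of the laws of $v\cdot Z_r$. The limit in (5.2) is nondecreasing almost everywhere. We conclude that $\kappa$ has mass $b$ and
$$q_\kappa(v,s)=q_{\rho_f}(v,s/b)+\gamma(v,s_v+s)\qquad\text{for a.e. }s\in(0,b).$$

Let $v$ tend to a unit vector $v_0\perp w$ from either side. In both cases the left side tends to $q_\kappa(v_0,s)$ almost everywhere, while the right side converges in $L^1$. Hence
$$\gamma(v_0,s)=\gamma(v_0,1-b+s)\qquad\text{for a.e. }s\in(0,b).$$
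Since $b$ is arbitrary, $\gamma(v_0,\cdot)$ is constant, and therefore zero. Since $w$ is arbitrary, this holds in every direction. The Cramér-Wold theorem now gives $\tilde\rho_f=\rho_f$ for all $f$. ∎

### 5.2 Recovery of the window and the signal up to shifts

**Proposition 5.3.** *After multiplying $\psi'$ by a unimodular constant and composing $T$ with a Schrödinger operator, we have $\psi'=U_k\psi$ for some $k\in\mathbb R^2$, and*
$$T[f]=[U_{(B\bar z_f,\theta(f))}f],\tag{5.3}$$
*where $\theta\colon\mathcal M\setminus\{0\}\to\mathbb T$ is continuous.*

*Proof.* By Proposition 5.2, a positive multiple $f^\sharp$ of $U_{-B\bar z_f-z_0}Tf$ satisfies $|V_{\psi'}f^\sharp|=|V_\psi f|$. By Lemma 2.2(i),
$$\mathcal A_{f^\sharp}\overline{\mathcal A_{\psi'}}=\mathcal A_f\overline{\mathcal A_\psi},\qquad\text{and in particular }\|f^\sharp\|_2=\|f\|_2.\tag{5.4}$$
We apply this to three choices of $f$.

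For $f=\psi$, we have $|\langle\psi^\sharp,\psi'\rangle|=|V_\psi\psi(0)|=1$. So $\psi^\sharp$ is a unimodular multiple of $\psi'$, and (5.4) gives $|\mathcal A_{\psi'}|=|\mathcal A_\psi|$. This function is nonzero near $0$.

For $f=H_0$, it follows that $|\mathcal A_{H_0^\sharp}|=|\mathcal A_{H_0}|$ near $0$. By Lemma 2.2(ii), $H_0^\sharp$ is a unimodular multiple of $U_kH_0$ for some $k$. The function $\mathcal A_{H_0}(y)=e^{-|y|^2/4}$ has no zeros, so (5.4) gives $\mathcal A_{\psi'}=\mathcal A_{U_k\psi}$ everywhere. We may therefore assume $\psi'=U_k\psi$.

For a finite Hermite sum $f$, (5.4) now gives $\mathcal A_{f^\sharp}=\mathcal A_{U_kf}$ near $0$. By Lemma 2.2(iii), $f^\sharp$ is a unimodular multiple of $U_kf$. After composing $T$ with $U_{-z_0-k}$, we obtain (5.3) for these $f$.

Finally, suppose that $f_n\to f\neq0$ in $\mathcal M$ and that each $f_n$ satisfies (5.3). By Lemma 4.3, (1.1) and the continuity of $T$, the signal $f$ satisfies (5.3) with $\theta(f)$ any limit point of $\theta(f_n)$. The value $\theta(f)$ is unique. By density, (5.3) holds for all $f$, and $\theta$ is continuous. ∎

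### 5.3 Recovery of the phase

**Proposition 5.4.** *We have $B=0$ and $D'=D$.*

*Proof.* By (5.3) and left invariance, for every pair $f,g$ there is an $h$ with planar part $B(\bar z_g-\bar z_f)$ such that
$$D(f,g)=D'(f,U_hg).\tag{5.5}$$
Take signals $f_0,f_1,g_0,g_1$ whose transforms have $L^1$ norm $1$. This normalization is the same for $\psi$ and for $\psi'=U_k\psi$. Fix $0<a<1$ and a unit vector $w$, and apply (5.5) to
$$F_r=(1-a)f_0+aU_{rw}f_1,\qquad G_r=(1-a)g_0+aU_{rw}g_1.$$
By Lemma 4.5, the planar parts of the resulting elements $h_r$ converge to
$$y=B\bigl((1-a)(\bar z_{g_0}-\bar z_{f_0})+a(\bar z_{g_1}-\bar z_{f_1})\bigr).$$
Along a subsequence, $h_r\to(y,\alpha_0)$ and $(rw)^{-1}h_r(rw)\to(y,\alpha_1)$. Lemmas 4.5 and 3.3 yield
$$(1-a)D(f_0,g_0)^p+aD(f_1,g_1)^p=(1-a)D'(f_0,U_{(y,\alpha_0)}g_0)^p+aD'(f_1,U_{(y,\alpha_1)}g_1)^p.\tag{5.6}$$

To prove $B=0$ we may assume $p=2$. Comparing means, and using planar translation together with (2.4), we have for either window
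$$|z|^2\le D(f,U_{(z,\sigma)}f)^2\le|z|^2+C.$$
Given $\xi\in\mathbb R^2$, choose $f_0=g_0=f_1=f$ and $g_1=U_{\xi/a}f$. Then $y=B\xi$. Since $I+B$ is orthogonal, $2\xi\cdot y=-|y|^2$. So (5.6) gives
$$(1-a)D'(f,U_{(y,\alpha_0)}f)^2\le a|\xi/a|^2+aC-a|\xi/a+y|^2=(1-a)|y|^2+aC.$$
Letting $a\to0$, we find $\alpha$ with $D'(f,U_{(y,\alpha)}f)\le|y|$.

Let $(X,X')$ be an optimal coupling of these two lifts, with planar parts $Z,Z'$. Then
$$|y|^2=|\mathbb E(Z'-Z)|^2\le\mathbb E|Z'-Z|^2\le\mathbb E\,d(X,X')^2\le|y|^2.$$
Equality holds throughout, so $X'=Xy$ almost surely by (2.2). On the other hand, $X'$ and $(y,\alpha)X$ lie on the same graph above $Z+y$, so they coincide. Thus $[Z,y]=\alpha$ modulo $2\pi$ almost surely. Since $Z$ has a density, $y=0$. This proves $B=0$.

Now $h_r$ is central, so $\alpha_0=\alpha_1=:\alpha$. With $f_0=g_0$, $f_1=f$ and $g_1=g$, identity (5.6) becomes
$$aD(f,g)^p=(1-a)D'(f_0,e^{i\alpha}f_0)^p+aD'(f,e^{i\alpha}g)^p.$$
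This implies $D'(f,e^{i\alpha}g)\le D(f,g)$, and also that $\alpha\to0$ as $a\to0$. Hence $D'\le D$. The inverse of $T$ also multiplies each signal by a phase, so the same argument gives $D\le D'$. ∎

**Proposition 5.5.** *The function $\theta$ is constant.*

*Proof.* By Proposition 5.4, $T[g]=[e^{i\theta(g)}g]$ is an isometry of $X_\psi$ onto itself. Since $\mathcal M\setminus\{0\}$ is simply connected, we may regard $\theta$ as a continuous real function. It suffices to show that it is constant near a given $f$. After composing $T$ with a constant phase, we may assume $\theta(f)=0$.

For a signal $g$, let $\phi_g(\alpha)=\alpha+\theta(e^{i\alpha}g)$. This map is continuous and commutes with translation by $2\pi$. It is injective because $T$ is, so it is increasing. Thus the iterates $\alpha_n(g)=\phi_g^n(0)$ form a monotone sequence, and $T^n[g]=[e^{i\alpha_n(g)}g]$. As $T$ fixes $[f]$,
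$$D(f,e^{i\alpha_n(g)}f)\le D(f,T^ng)+D(g,f)=2D(f,g).$$
Choose a ball around $f$ in $\mathcal M\setminus\{0\}$ on which
$$2D(f,g)<\min_{\pm}D(f,e^{\pm i}f).$$
On this ball the continuous function $\alpha_n$ omits the values $\pm1$, and it vanishes at $f$. So $|\alpha_n|<1$ there, and $\alpha_n(g)$ converges. Consequently
$$D(g,Tg)=D(T^ng,T^{n+1}g)\to0.$$
Hence $T[g]=[g]$, and $\theta=\alpha_1=0$ on the ball. ∎

### 5.4 Shifts of the window

It remains to show that $k=0$. A shift of the window leaves all planar distances unchanged, so only the phase can detect it. We send most of the mass of one lift to four distant targets, and use the small remainder to test a second lift.

**Proposition 5.6.** *If $k\in\mathbb R^2$ and $D_{U_k\psi}=D_\psi$, then $k=0$.*

*Proof.* Let $\widetilde W$ be the Wasserstein distance built from $d_k$. By (1.1), the hypothesis says that $W$ and $\widetilde W$ agree on all pairs of lifts with window $\psi$. Suppose that $k\ne0$.

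*Step 1: a test signal.* For Schwartz $f$, the transform $Vf$ is smooth. We claim that $f$ can be chosen so that
$$Vf(0)=1,\qquad\nabla\operatorname{Im}Vf(0)=0.\tag{5.7}$$
Otherwise the real-linear map $f\mapsto(Vf(0),\nabla\operatorname{Im}Vf(0))$ is not onto $\mathbb C\times\mathbb R^2$. Then there is $(c,y)\neq0$ such that $\operatorname{Im}(cVf(0)+\partial_yVf(0))=0$ for all Schwartz $f$. By complex linearity, $cVf(0)+\partial_yVf(0)=0$. Since $\psi\ne0$, this forces $y\ne0$. Applying the identity to $U_{-sy}f$ gives $Vf(sy)=e^{-cs}Vf(0)$ for all real $s$. This contradicts $Vf\in C_0$ when $Vf(0)\neq0$.

Fix $f$ satisfying (5.7), and let $\mu=\mu_f$ and $\Sigma=\operatorname{supp}\mu$. Above a neighbourhood of $0$, the set $\Sigma$ is the graph of a smooth function $\Theta(z)=O(|z|^2)$.

*Step 2: distant targets.* Let $w_1,\dots,w_4$ be $(\pm1,0)$ and $(0,\pm1)$, and set
$$u(z)=\max_jw_j\cdot z=\max\{|t|,|\omega|\}.$$
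Choose a signal $\varphi$ with $\bar z_\varphi=0$. For $0<\varepsilon<1$ and a signal $g$, define
$$I_r(g)=\inf_aW\Bigl(\mu,\ \varepsilon\mu_g+\sum_{j=1}^4a_j(L_{rw_j})_\#\mu_\varphi\Bigr)^p,$$
where $a_j\ge0$ and $\sum_ja_j=1-\varepsilon$. Define $\widetilde I_r(g)$ in the same way from $\widetilde W$. The hypothesis and the second limit in Lemma 4.5 give
$$I_r(g)-\widetilde I_r(g)\to0\qquad(r\to\infty).\tag{5.8}$$

The set $\mathcal K_\varepsilon$ of probability measures $\kappa$ with $\varepsilon\kappa\le\mu$ is compact in $\mathcal P_p(\mathring{\mathbb H})$. Splitting a plan according to its destination gives
$$I_r(g)=\inf_{\kappa\in\mathcal K_\varepsilon}\bigl\{\varepsilon W(\kappa,\mu_g)^p+J_r(\kappa)\bigr\}.\tag{5.9}$$
Here $J_r(\kappa)$ is the infimum of $\sum_j\int d(x,L_{rw_j}x')^p\,d\Pi_j$ over plans $\Pi_j$ whose first marginals sum to $\mu-\varepsilon\kappa$ and whose second marginals are multiples of $\mu_\varphi$. It does not depend on $g$.

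Let $z,z'$ be the planar parts of $x,x'$. By (2.4),
$$r^{1-p}\bigl(d(x,L_{rw_j}x')^p-r^p\bigr)\to p\,w_j\cdot(z'-z)$$
locally uniformly. For $r\ge1$ the left side is bounded in modulus by $C(m_p(z)+m_p(z'))$. The marginals of $\Pi_j$ are dominated by $\mu$ and $\mu_\varphi$, so the integrals converge uniformly over all the plans.

The terms with $z'$ integrate to zero. The remaining terms are minimized by sending each point to an index $j$ with $w_j\cdot z=u(z)$. Hence, uniformly on $\mathcal K_\varepsilon$,
$$J_r(\kappa)=c_r+p\varepsilon r^{p-1}\Bigl(\int u\,d\kappa+o(1)\Bigr),\qquad c_r=(1-\varepsilon)r^p-pr^{p-1}\int u\,d\mu.\tag{5.10}$$
Formulas (5.9) and (5.10) also hold for $d_k$, with the same $c_r$.

*Step 3: the case $p>1$.* The level sets of $u$ are $\mu$-null. So $\int u\,d\kappa$ has a unique minimizer $\kappa_\varepsilon$ in $\mathcal K_\varepsilon$, namely the normalized restriction of $\mu$ to a sublevel set of $u$ of mass $\varepsilon$.

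The first term in (5.9) is bounded on $\mathcal K_\varepsilon$, while $r^{p-1}\to\infty$. By compactness, measures that attain (5.9) up to $1/r$ converge to $\kappa_\varepsilon$, whatever $g$ is. Use these measures for $g$ as competitors for another signal $g_0$, and conversely. The terms $J_r$ cancel, and we obtain
$$I_r(g)-I_r(g_0)\to\varepsilon\bigl(W(\kappa_\varepsilon,\mu_g)^p-W(\kappa_\varepsilon,\mu_{g_0})^p\bigr).$$
The same holds for $d_k$. By (5.8), $W(\kappa_\varepsilon,\mu_g)^p-\widetilde W(\kappa_\varepsilon,\mu_g)^p$ does not depend on $g$.

By (5.7), $\kappa_\varepsilon\to\delta_e$ as $\varepsilon\to0$. Thus $\int(N^p-N_k^p)\,d\mu_g$ does not depend on $g$. If $b_n(z)$ denotes the $n$-th Fourier coefficient of $N(z,\cdot)^p$, Lemma 4.6 gives
$$b_n(z)\bigl(1-e^{in[k,z]}\bigr)=0,\qquad|n|\ge2.$$
The function $N(0,\sigma)^p=c^p|\sigma|^{p/2}$ has a corner at $\sigma=\pi$, so it is not a trigonometric polynomial. Therefore some $b_n$ with $|n|\ge2$ is nonzero at $0$, and by continuity near $0$. Then $e^{in[k,z]}=1$ for all small $z$, which contradicts $k\ne0$.

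*Step 4: the case $p=1$.* Now (5.8), (5.9) and (5.10) give directly
$$\inf_{\kappa\in\mathcal K_\varepsilon}\Bigl\{W(\kappa,\mu_g)+\int u\,d\kappa\Bigr\}=\inf_{\kappa\in\mathcal K_\varepsilon}\Bigl\{\widetilde W(\kappa,\mu_g)+\int u\,d\kappa\Bigr\}.$$
As $\varepsilon\downarrow0$, the sets $\mathcal K_\varepsilon$ increase to a dense subset of $\mathcal P_1(\Sigma)$. The infimum over $\mathcal P_1(\Sigma)$ is computed by choosing measurably a nearly optimal source for each target point. Hence $\int\Psi\,d\mu_g=\int\widetilde\Psi\,d\mu_g$ for all $g$, where
$$\Psi(x')=\inf_{x\in\Sigma}\{d(x,x')+u(x)\},\qquad\widetilde\Psi(x')=\inf_{x\in\Sigma}\{d_k(x,x')+u(x)\}.$$
Both functions are continuous, grow at most linearly and vanish at $e$. By Lemma 4.6, $(\Psi-\widetilde\Psi)(0,\sigma)$ is a trigonometric polynomial in $\sigma$. It is therefore $O(|\sigma|)$.

However, for $z$ near $0$, (2.2) gives
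$$|\sigma|\le|\Theta(z)-\sigma|+C|z|^2\le C\,N(z,\Theta(z)-\sigma)^2.$$
The other points of $\Sigma$ stay at a positive distance from the centre. So $\Psi(0,\sigma)\ge C^{-1}|\sigma|^{1/2}$.

On the other hand, $z\mapsto\Theta(z)+[k,z]$ has nonzero differential at $0$. For small $\sigma$ it takes the value $\sigma$ at some $z=O(|\sigma|)$. For this $z$ we have $N_k(z,\Theta(z)-\sigma)=|z|$, so $\widetilde\Psi(0,\sigma)\le2|z|=O(|\sigma|)$. This contradicts the bound on $\Psi-\widetilde\Psi$. ∎

*Proof of Theorem 5.1.* By Propositions 5.3 to 5.6, after the reductions we have $\psi'=\psi$, and $T$ is multiplication by a constant phase. Undoing the reductions and using (2.5) gives the stated form.

For uniqueness it suffices to consider a pair with $[U_h\mathcal F_Of]=[f]$ for all $f$. Take $f=U_xH_0$ and use $\mathcal F_OH_0=H_0$. This gives $hA_Ox=x$ for all $x$, so $h=e$ and $O=I$. ∎

### 5.5 The symmetry group

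**Corollary 5.7.** *Let $\mathrm O_\psi=\{O\in\mathrm O(2):\mathcal F_O\psi\in\mathbb C\psi\}$. Then*
$$\operatorname{Isom}(X_\psi)\cong\mathring{\mathbb H}\rtimes\mathrm O_\psi,$$
*and every isometry acts on the lifts as the push-forward by an isometry of $\mathring{\mathbb H}$. The group $\mathrm O_\psi$ equals $\mathrm O(2)$ if $\psi$ is a multiple of a Hermite function, and is finite otherwise. It is trivial on an open dense subset of $\mathcal M$.*

*Proof.* The first two claims follow from Theorem 5.1, (2.5) and Proposition 4.2.

Write $\psi=\sum_nc_nH_n$. If only one coefficient is nonzero, then $\mathrm O_\psi=\mathrm O(2)$. In general, the rotation by $\alpha$ belongs to $\mathrm O_\psi$ exactly when $e^{in\alpha}$ is constant on $\{n:c_n\ne0\}$. Two nonzero coefficients therefore leave only finitely many rotations, and the rotations have index at most two in $\mathrm O_\psi$.

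Finally, the condition $\operatorname{Im}(c_0\bar c_1^{\,2}c_2)\ne0$ defines an open dense subset of $\mathcal M$. It excludes nontrivial rotations, because $c_0c_1\ne0$. The quantity $c_0\bar c_1^{\,2}c_2$ is unchanged by rotations and unimodular factors, and is conjugated by reflections. So reflections are excluded as well. ∎

**Remark 5.8.** The phase is essential for these results. Consider the distance $W(\rho_f^\psi,\rho_g^\psi)$ between amplitudes alone. It is the same for all the windows $U_k\psi$. For $p=2$ and $\psi=H_0$, it is also preserved by the nonlinear maps $f\mapsto U_{\bar z_f}\mathcal F_OU_{-\bar z_f}f$, which realize Kloeckner's rotations about the mean. Propositions 5.6 and 5.4 show that the lift to $\mathring{\mathbb H}$ removes both ambiguities.

## A Homogeneous kernels

The following is a variant of the Fourier argument behind the equimeasurability theorem [13, 14].

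**Lemma A.1.** *Let $n\in\mathbb Z\setminus\{\pm1\}$ and $K_n(\zeta)=|\zeta|e^{in\arg\zeta}$. Let $\kappa$ be a complex measure on $\mathbb C$ with $\int(1+|\zeta|)\,d|\kappa|<\infty$. If $K_n*\kappa$ is constant, then $\kappa=0$.*

*Proof.* The distribution $\widehat K_n$ is homogeneous of degree $-3$ and transforms under rotations in the same way as $K_n$. Away from $0$ it therefore equals $c|\xi|^{-3}e^{in\arg\xi}$ for some constant $c$. If $c$ were zero, $K_n$ would be a polynomial, homogeneous of degree one. This happens only for $n=\pm1$, so $c\ne0$.

Let $\phi$ be a Schwartz function with $\hat\phi\in C_c^\infty(\mathbb C\setminus\{0\})$. Then $\phi*K_n$ is a Schwartz function, and $(\phi*K_n)*\kappa=\phi*(K_n*\kappa)=0$ because $\int\phi=0$. Hence $\hat\kappa$ vanishes away from $0$, and by continuity everywhere. ∎
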